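# Approximate Nearest-Neighbor Classification in Fixed Dimension with Nearly the Space of the Best Shallow Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a training set $P$ of $n$ labeled points in $\mathbb R^d$, an $\varepsilon$-classifier assigns to each query the class of one of its $\varepsilon$-approximate nearest neighbors. Boundary-sensitive data structures bound the space for this task by a count of the points near the class boundaries. Such counts can be far larger than the instance requires. We compete instead with the best search tree for the given instance.

For fixed $d$, we present a real-RAM data structure called the *Chromatic Forest*. Suppose that some constant-degree algebraic decision tree with $S$ leaves and depth $D$ is an $\varepsilon$-classifier for $P$, and let $\varepsilon<\varepsilon'\le1$. Then the Chromatic Forest is an $\varepsilon'$-classifier with space $S\cdot D^{O(1)}$ and expected query time $O(\log S)$. It is built without knowledge of the tree, in expected time polynomial in $n$ and $\log(\Delta/(\varepsilon'-\varepsilon))$, where $\Delta$ is the spread of $P$. Its space is therefore within a polylogarithmic factor of that of every such tree of polylogarithmic depth. Assuming local pseudorandom generators, polynomial-time Turing machines cannot compete in this way, in all fixed dimensions, with classifiers that combine several trees.

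**Keywords and phrases** nearest-neighbor classification, instance optimality, algebraic decision trees, geometric data structures

## 1 Introduction

A *training set* is a set $P$ of $n\ge2$ distinct points in $\mathbb R^d$, each labeled with a class. The nearest-neighbor rule [8] gives a query $q$ the class of its closest training point. The rule needs no training, but it keeps all of $P$ in memory, even when the function it computes is very simple.

Let $\mathsf d_{\rm nn}(q)$ be the Euclidean distance from $q$ to $P$. A point $p\in P$ is an *$\varepsilon$-approximate nearest neighbor* ($\varepsilon$-ANN) of $q$ if $\|q-p\|\le(1+\varepsilon)\mathsf d_{\rm nn}(q)$. Its class is then *$\varepsilon$-valid* for $q$. A procedure *$\varepsilon$-classifies* $P$ if it returns an $\varepsilon$-valid class for every $q\in\mathbb R^d$. The dimension $d$ is a constant, and the number of classes is arbitrary.

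We ask how much space a particular training set needs for fast classification, and whether that amount can be reached efficiently. Our benchmark is a standard model of geometric search. For a constant $b$, a *$b$-tree* is a binary decision tree with a class at each leaf. Each internal node tests a Boolean combination of at most $b$ polynomial inequalities in $q$, of degree at most $b$ and with arbitrary real coefficients. Quadtrees, k-d trees, balanced box-decomposition (BBD) trees and binary space partitions are all $b$-trees for a suitable $b$.

### 1.1 Related Work

Any structure for ANN search is also a classifier. With logarithmic query time, Approximate Voronoi Diagrams (AVDs) use $O(n\varepsilon^{-d}\log\frac1\varepsilon)$ space [18, 4], and hierarchies of Macbeath regions reduce this to $O(n\varepsilon^{-d/2})$ [3]. These bounds ignore the labels. Four lines of work bear on our question.

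**Boundary-sensitive structures:** A *boundary point* is a point of $\mathbb R^d$ with nearest neighbors in two classes. Let $k$ count the *border points* of $P$, which are the nearest neighbors of boundary points (see [12] for finding the points that define the boundary). Flores-Velazco and Mount [14], whose paper is our starting point, set the goal of making space depend on the boundary alone. Their Chromatic AVD has logarithmic query time and space $O(k_\varepsilon\varepsilon^{-d}\log\frac1\varepsilon)$. Here $k_\varepsilon$ counts the points that are $\varepsilon$-ANNs of a query with two $\varepsilon$-valid classes. Choosing such a parameter is delicate. Every training point is an $\varepsilon$-ANN of a sufficiently distant query, so under the literal definition $k_\varepsilon=n$ whenever $\varepsilon>0$ and there are at least two classes.

**Condensation:** One can replace $P$ by a smaller labeled set and build a search structure on it [19]. The coresets of [13] keep approximate queries correct with $O(k\varepsilon^{1-d}\log\Delta)$ points. The *spread* $\Delta$ is the ratio of the largest to the smallest distance in $P$.

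**Small classifiers:** Near-minimum separating surfaces can be computed in the plane, for convex polytopes and for terrains [24, 7, 2]. In fixed dimension, the smallest axis-parallel tree for a finite point set can be found by dynamic programming [21], because there are only polynomially many relevant boxes. For oblique tests, the cells at depth $D$ can cut out $n^{\Theta(D)}$ subsets. In unbounded dimension, the smallest linear decision tree is hard to approximate [17].

**Instance optimality:** Afshani, Barbay and Chan [1] obtain instance-optimal running times for geometric problems. Closest to our work, the odds-on trees of Bose et al. [6] match the expected *query time* of every constant-degree decision tree under a given query distribution. They sit in front of a worst-case structure and so do not save space. Recent papers learn partition trees from sample queries [15, 20].

### 1.2 Contributions

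We want a polynomial-time construction with two properties:

- Its space is close to that of the best search tree for the given instance.
- It answers every query correctly in logarithmic time.

We know of no earlier construction that has both properties against oblique or algebraic trees in arbitrary fixed dimension. The Chromatic Forest has both when the trees are shallow. Throughout, hidden constants and exponents depend only on $d$ and $b$, and logarithms are binary.

▶ **Theorem 1.** *Fix $d$ and $b$. Let $P\subset\mathbb R^d$ be a training set of $n$ points with spread $\Delta$, and let $0\le\varepsilon<\varepsilon'\le1$. On the real RAM, a data structure that $\varepsilon'$-classifies $P$ can be built in expected time polynomial in $n$ and $\log(\Delta/(\varepsilon'-\varepsilon))$. With probability 1, the following bounds hold simultaneously for all $S,D\ge2$ such that some $b$-tree with at most $S$ leaves and depth at most $D$ $\varepsilon$-classifies $P$:*

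$$\textit{Space: } S\cdot D^{O(1)}\qquad\quad \textit{Query time: } O(\log S)\textit{ expected, } O(\log^2S)\textit{ worst case.}$$

The expected query time holds for every query and refers only to the coins of the query algorithm. The answer is always correct. For $D=\log^{O(1)}S$ the space is $S\log^{O(1)}S$. Since a tree with $S$ leaves has depth at least $\log S$, the expected query time is within a constant factor of the depth of every correct $b$-tree.

The gap $\varepsilon'-\varepsilon$ affects only the preprocessing time, so it may be exponentially small. If the training points and queries have $B$-bit integer coordinates and $\varepsilon$ is a $B$-bit rational, a gap of $2^{-\Theta(B)}$ admits no additional answers. For such inputs the theorem loses nothing in $\varepsilon$, and it covers exact classification.

Every upper bound proved by exhibiting a shallow tree now applies to a single algorithm, even if that tree is hard to find. To state some consequences, let $\tau$ be the smallest size of a subset of $P$ that contains a nearest neighbor of every boundary point. Then $\tau\le k$, and $\tau$ is also at most the number of points outside the largest class. We write $\widetilde O(x)$ for $x\log^{O(1)}(2x)$.

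▶ **Corollary 2.** *Let $b\ge2d$ and $0<\varepsilon\le\frac12$, and let $P$ have at least two classes. The space in Theorem 1 satisfies all of the following bounds.*

1. *$\widetilde O(\tau/\varepsilon^d)$.*
2. *$\widetilde O(|R|/\eta^d)$, for every labeled set $R\subset\mathbb R^d$ and $0<\eta\le\frac12$ such that every $\eta$-ANN in $R$ of every query has an $\varepsilon$-valid class for $P$.*
3. *If $d=2$, then $\widetilde O(|R|)$, for every labeled set $R$ whose exact nearest-neighbor rule $\varepsilon$-classifies $P$.*

Parts 2 and 3 compete with optimal condensation, including condensation to points outside $P$. Theorem 1 can be far stronger than any count of border points. For $d\ge2$, place $n/2$ red points in the hyperplane $x_d=1$ and their blue mirror images in $x_d=-1$. Then $k=n$ and $\tau=n/2$, while the Chromatic Forest has constant size.

Theorem 1 follows from a general statement. Let $X=[0,1]^d$. A *search problem of size $n$* is a list of sets $A_1,A_2,\ldots\subseteq\mathbb R^d$, given by Boolean formulas of total length $n$ in polynomial inequalities of bounded degree. A tree *solves* it if it assigns to every $q\in X$ a label $i$ with $q\in A_i$. Point location and approximate polytope membership are examples.

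▶ **Theorem 3.** *Fix $d$, $b$ and the degree bound. Suppose that a search problem of size $n$ is solved by a $b$-tree with at most $S$ leaves and depth at most $D$, where $S,D\ge2$. Given only the problem and an integer $B\ge1$, a real-RAM algorithm builds, in expected time $(nBS)^{O(1)}$, a structure with the space and query bounds of Theorem 1. For every $q\in X$, it returns a label $i$ such that $q$ is within $\ell_\infty$-distance $2^{-B}$ of $A_i$.*

The exponents in these theorems are large, and the output is not itself a decision tree. The benchmark also excludes search graphs that share substructures, such as that of [3]. Under a standard assumption, some restriction of the benchmark is unavoidable.

▶ **Theorem 4.** *Assume that local pseudorandom generators with polynomial stretch exist (see Section 5). For every integer $c\ge1$ there is a dimension $d$ such that, for each fixed rational $0<\varepsilon\le1$, no probabilistic polynomial-time Turing machine solves the following task with probability at least $\frac12$.*

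*The input is a two-class training set in $\mathbb Q^d$. It is $\varepsilon$-classified by a Boolean function of the one-bit outputs of $d+1$ axis-parallel trees, which have $S$ leaves in total and depth $O(\log S)$. The output must be a classifier of at most $S^c$ bits, evaluated by a fixed deterministic polynomial-time algorithm, that labels the training points correctly.*

## 2 Preliminary Ideas and Intuition

**Preliminaries.** During preprocessing, the real RAM may extract roots of bounded-degree polynomials and draw uniform numbers from $[0,1]$. Queries use only arithmetic, comparisons and random bits. Space is counted in words, and the floor function is never applied to real data. We use the following tools.

**Lifting** [27]**:** Let $\phi:\mathbb R^d\to\mathbb R^m$ list the nonconstant monomials of degree at most $b$. Every polynomial of degree at most $b$ is an affine function of $\phi(q)$. The preimage of a hyperplane of $\mathbb R^m$ has volume zero. A *simplex* is always an open, full-dimensional simplex in $\mathbb R^m$. We fix a simplex $\sigma_0\supset\phi(X)$. A simplex $\sigma$ is *valid*, with label $i$, if $X\cap\phi^{-1}(\sigma)\subseteq A_i$.

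**Fact A** [5]**:** Given $N$ polynomials of bounded degree in a bounded number of variables, one can partition space in time $N^{O(1)}$ into $N^{O(1)}$ cells on which all signs are constant. Each cell has bounded description complexity and comes with a sample point. For first-order formulas with bounded degree and a bounded number of variables, one can eliminate quantifiers and find a satisfying point in polynomial time.

**Fact B** [11, 23]**:** There is an integer $a=a(m)\ge1$ such that $N$ hyperplanes in $\mathbb R^m$ can be preprocessed in polynomial time into $O(N^a)$ space, so that the face of their arrangement containing a point is found in $O(\log N)$ time. The part of the arrangement inside $\sigma_0$ can be triangulated with $O(N^m)$ simplices.

**Fact C** (Vapnik–Chervonenkis; [10, Theorem 12.5])**:** Suppose that a family of events cuts out at most $\Pi(N)$ subsets of any $N$ points. In $N$ independent samples, every event has frequency within $\eta$ of its probability, except with probability at most $8\Pi(N)e^{-N\eta^2/32}$.

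**New Ideas and Intuitions.** The leaves of the unknown tree yield a cover by about $S$ valid simplices, and on a finite set of queries, set cover finds a comparable one. The difficulty is to search it. Fact B would need about $S^a$ space.

We therefore use a hierarchy of covers. As in partition trees [22], a subproblem of size $s$ gets about $s^{1/a}$ children, so that point location among them is affordable. This gives $O(\log\log S)$ levels. To keep the total loss polylogarithmic, we can afford only a *constant* loss per level. Two steps threaten to lose more.

First, a cell of the tree has up to $D$ constraints, and must be cut into $D^{O(1)}$ simplices to become a state of a dynamic program. We show that these losses do not multiply across levels, because all the main cuts along one path lie in a single small arrangement.

Second, rounding a fractional cover normally loses a logarithm. We round with constant oversampling and leave holes. A query that falls into a hole backtracks and tries a second child. Its failure probability then stays bounded, however many levels there are.

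The resulting structure may abstain, but it is never wrong. We remove the abstentions by boosting [16], followed by sampling from the boosted family as in Moran and Yehudayoff [25]. A tiny random displacement of the query turns a guarantee about volume into a guarantee for every point.

## 3 Chromatic Forest Construction

We work in the setting of Theorem 3. A *guess* is a pair $(S,D)$ of powers of two with $2\le D\le S\le2^D$. For a fixed guess, the construction either rejects it or produces a data structure. There are three steps.

- *The Fit step* (Section 3.1) builds a partial classifier for a finite set of queries.
- *The Boost step* (Section 3.2) builds a family of these that serves all of $X$.
- *The Thin step* (Section 3.3) keeps logarithmically many of them.

**Parameters.** Let $\theta=1+1/a$ and $\beta=\min\{\frac1{240},\frac1{2a}\}$. Fix an integer $t$ with $2e^{-t}\le\beta/2$. For $j\ge0$, set
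$$\ell_j=\theta^j\log D,\qquad s_j=2^{\lceil\ell_j\rceil}.$$
Let $L$ be the least index with $s_L>S$. Since $s_0=D\le S$, we have $L\ge1$ and $\theta^{L-1}\le\ell_{L-1}\le\log S\le D$. Hence, for every constant $C\ge1$,
$$\ell_L\le2\log S,\qquad C^L\le(2\log S)^{O(1)}\le D^{O(1)}.\tag{1}$$
The positive integer constants $c_1,c_2$ will be fixed in Lemma 9. Put $w_0=1$ and, for $j\ge1$,
$$r_j=c_1D^{m+1}\frac{s_j}{s_{j-1}},\qquad w_j=r_j^{\,a}.$$
Finally, put $M=SD^{c_2}$ and $M'=4(2t)^LM$. From $s_j/s_{j-1}\le2s_{j-1}^{1/a}$ and (1), we get
$$w_j\le D^{O(1)}s_{j-1},\qquad \log r_j=O(\ell_j),\qquad M'\le M\log^{O(1)}M.\tag{2}$$

**Probes.** A *probe* is an ordered rooted tree whose root has level $L$. A node of level $j\ge1$ has at most $2tr_j$ children, all of level $j-1$. Every nonroot node carries a simplex. The simplices at level 0 are valid and store their labels. The *cost* of a probe is the sum of $w_j$ over its nodes, where $j$ is the level of the node.

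The search for $q\in X$ starts at the root and proceeds as follows.

1. At a node of level 0, return its label.
2. At a node of level $j\ge1$, pay a charge of $\ell_j$. Find the first two children whose simplices contain $\phi(q)$, or all of them if there are fewer than two.
3. Search the first of these children. If it returns nothing, search the second. If no label is found, return nothing.

The entire search is abandoned once its total charge exceeds $\Lambda=(8a/\beta)\log S$. The probe *answers* $q$ if it returns a label $i$. In that case $q\in A_i$.

At each node of positive level, we apply Fact B to the facet hyperplanes of the children and store the first two containing children with each face. By (2), a probe takes space proportional to its cost, and a search takes $O(\log S)$ time.

### 3.1 The Fit Step

Let $W\subset X$ be finite. A *trace* is a set of the form $W\cap\phi^{-1}(\sigma)$ for a simplex $\sigma$. In particular, $W$ is a trace. A simplex has $m(m+1)$ real parameters, so Fact A lists all $|W|^{O(1)}$ traces in polynomial time.

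For each trace $Y$, choose a simplex $\sigma_Y$ with that trace, taking a valid one whenever one exists. Fact A does this too. For each label $i$, we seek parameters of $\sigma$ that satisfy
$$\sigma\text{ has trace }Y\quad\text{and}\quad\forall q\in X\ \big(\phi(q)\in\sigma\Rightarrow q\in A_i\big).$$

Set $\Phi_0(Y)=1$ if $\sigma_Y$ is valid, and $\Phi_0(Y)=\infty$ otherwise. For $j=1,\dots,L$ and each trace $Y$, solve the following linear program. It has a variable $x_Z\ge0$ for each trace $Z$ with $\Phi_{j-1}(Z)<\infty$.
$$\text{minimize }\sum_Zx_Z\Phi_{j-1}(Z)\quad\text{subject to}\quad\sum_Zx_Z\le r_j,\qquad\sum_{Z\ni q}x_Z\ge1\ \ (q\in Y).\tag{3}$$
Let $\Phi_j(Y)$ be $w_j$ plus the optimum rounded up to an integer. Set it to $\infty$ if the program is infeasible or this value exceeds $M$. All these programs have polynomial size and polynomially bounded integer coefficients, so they can be solved in polynomial time.

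We **reject** the guess if $\Phi_L(W)=\infty$.

▶ **Lemma 5.** *If the guess is not rejected, then in expected time polynomial in $n$, $|W|$ and $M$ we can build a probe of cost at most $M'$ that answers all but $8\beta|W|$ points of $W$.*

**Proof.** For each trace $Y$ with $\Phi_j(Y)<\infty$, define a random tree $G_j(Y)$ whose root carries $\sigma_Y$. For $j=0$ it is a single node. For $j\ge1$, take an optimal solution $x$ of (3) and make $2tr_j$ independent draws. Each draw selects the trace $Z$ with probability $x_Z/r_j$, and selects nothing with the remaining probability. For each selected trace $Z$, in order, attach an independent copy of $G_{j-1}(Z)$.

*Cost.* The trace $Z$ is selected $2tx_Z$ times in expectation. By induction,
$$\mathbb E[\operatorname{cost}G_j(Y)]\le w_j+2t\sum_Zx_Z(2t)^{j-1}\Phi_{j-1}(Z)\le(2t)^j\Phi_j(Y).$$

*Failure.* Ignore the limit $\Lambda$ for the moment. Let $f_j$ be the largest probability, over such traces $Y$ and points $q\in Y$, that the search for $q$ in $G_j(Y)$ returns nothing. Then $f_0=0$.

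Each draw selects a trace containing $q$ with probability at least $1/r_j$. Each half of the draws therefore misses $q$ with probability at most $e^{-t}$. So at least two children contain $q$, except with probability $\beta/2$. Conditioned on the draws, the subtrees of the first two such children are independent. Thus
$$f_j\le\beta/2+f_{j-1}^2,$$
and induction gives $f_j\le\beta$ for every $j$.

*Charge.* Let $T_j$ be the largest expected charge over the same choices of $Y$ and $q$. The second child is searched only if the first fails, and that event is independent of the second subtree. Hence $T_0=0$ and $T_j\le\ell_j+(1+\beta)T_{j-1}$. Since $\theta-1-\beta\ge1/(2a)$,
$$T_L\le\ell_L\sum_{i\ge0}\Big(\frac{1+\beta}{\theta}\Big)^i\le4a\,\ell_L\le8a\log S.$$
By Markov's inequality, the charge exceeds $\Lambda$ with probability at most $\beta$.

Thus $G_L(W)$ leaves each $q\in W$ unanswered with probability at most $2\beta$, and its expected cost is at most $M'/4$. Two more applications of Markov's inequality show that it meets both requirements with probability at least $\frac12$. We repeat until it does, discarding a trial as soon as its cost exceeds $M'$. ◀

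### 3.2 The Boost Step

Let $g=2^{-B}$ and $J=16(dB+3)$. We build probes $h_1,\dots,h_J$ in order. Let $\omega_i(q)=2^e$, where $e$ is the number of probes among $h_1,\dots,h_i$ that do not answer $q$. The next lemma is proved in Appendix A.

▶ **Lemma 6.** *For $0\le i<J$, in expected time polynomial in $J$ and $M'$, we can sample from a distribution with density proportional to $\omega_i$ on a set $X'\subseteq X$ that satisfies $\int_{X\setminus X'}\omega_i\le\beta\int_X\omega_i$.*

In round $i$, draw a set $W$ of $N$ independent samples using the weight $\omega_{i-1}$, and run the Fit step on $W$. If it rejects, we stop and reject the guess. Otherwise its output is $h_i$. Here $N$ is a sufficiently large constant multiple of $M'\log M'+\log J$.

For $q,u\in X$, define the displaced query
$$q_u=(1-g)q+gu.$$
It lies in $X$, and $\|q_u-q\|_\infty\le g$.

▶ **Lemma 7.** *With probability at least $\frac78$, either the guess is rejected or the following holds for every $q\in X$. If $i\in\{1,\dots,J\}$ and $u\in X$ are independent and uniform, then $h_i$ answers $q_u$ with probability at least $\frac34$.*

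**Proof.** A probe of cost at most $M'$ has at most $M'$ nodes, so it has one of at most $4^{M'}$ shapes. Its shape and the traces of its simplices determine which of $N$ given points it answers. The unanswered sets of these probes therefore cut out at most $4^{M'}N^{O(M')}$ subsets of $N$ points.

By Fact C and the choice of $N$, the sample of a given round estimates the probabilities of all these sets within $\beta$, except with probability $1/(8J)$. Suppose that this holds in every round and that no round rejects.

Then $h_i$ leaves unanswered a set of probability at most $9\beta$ under the sampling distribution. By Lemma 6, this set has at most a $10\beta\le\frac1{24}$ fraction of the weight $\omega_{i-1}$. Only the weight of this set is doubled, so
$$\int_X\omega_J\le(25/24)^J\le2^{J/16}.$$
Let $E$ be the set of points left unanswered by at least $J/8$ probes. On $E$ we have $\omega_J\ge2^{J/8}$. Therefore
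$$\operatorname{vol}(E)\le2^{-J/16}=g^d/8.$$

For fixed $q$, the point $q_u$ is uniform in a cube of volume $g^d$. It lies in $E$ with probability at most $\frac18$. Outside $E$, a random $h_i$ fails to answer with probability at most $\frac18$. ◀

### 3.3 The Thin Step

The number $J$ depends on the precision $B$. We now remove this dependence from the structure.

Draw $F$ independent pairs $(i,u)$ as in Lemma 7, where $F=\Theta(\log M')$ is a sufficiently large power of two. Say that a pair *answers* $q$ if $h_i$ answers $q_u$. Whether it does is determined by the signs of at most $(m+1)M'$ polynomials in $q$ of degree at most $b$.

Using Fact A and one sample point per cell, check that every $q\in X$ is answered by at least $F/2$ of the pairs. If the check fails, restart from the Boost step. If it succeeds, the $F$ displacements and their probes form the **Chromatic Forest**.

To answer a query, try up to $F$ of the stored pairs, chosen independently at random, and stop at the first answer. If none answers, scan all the pairs.

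▶ **Lemma 8.** *For any guess, in expected time $(nBM)^{O(1)}$, the construction either rejects or outputs a Chromatic Forest. The forest takes $M\log^{O(1)}M$ space. Its query time is $O(\log M)$ in expectation and $O(\log^2M)$ in the worst case. Its answers satisfy the requirement of Theorem 3.*

**Proof.** For each $q\in X$, consider the event that a random pair answers $q$. By Fact A, these events cut out at most $(FM')^{O(1)}$ subsets of any $F$ pairs. Suppose that the property in Lemma 7 holds. Then Fact C, with $\eta=\frac14$, shows that the check succeeds with probability at least $\frac78$. So each attempt ends in a rejection or a forest with probability at least $\frac34$, and each attempt takes expected polynomial time.

The space is $O(FM')$, which is $M\log^{O(1)}M$ by (2). A query searches $O(1)$ probes in expectation and at most $2F$ in all. Each search takes $O(\log S)=O(\log M)$ time. If label $i$ is returned, then $q_u\in A_i$ for a stored displacement $u$, and $\|q_u-q\|_\infty\le2^{-B}$. ◀

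## 4 Forest-size Analysis

Call a guess $(S,D)$ *feasible* if some $b$-tree with at most $S$ leaves and depth at most $D$ solves the problem. It remains to show that feasible guesses are not rejected.

### 4.1 From a Decision Tree to a Hierarchy of Simplices

▶ **Lemma 9.** *The constants $c_1,c_2$ can be chosen so that, for every feasible guess, there is a rooted tree $H$ of simplices with levels $L,\dots,0$ and the following properties.*

1. *The root is $\sigma_0$, and the simplices at level 0 are valid.*
2. *A simplex at level $j\ge1$ has at most $r_j$ children. They cover it except for points on finitely many hyperplanes.*
3. *If $n_j$ is the number of nodes at level $j$, then $\sum_jw_jn_j\le M$.*

**Proof.** Let $T$ be a tree witnessing feasibility. Extend its tests to $\mathbb R^m$ by replacing each polynomial with the corresponding affine function. For a node $v$, let $C_v$ be the set of points of $\sigma_0$ that reach $v$.

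Membership in $C_v$ is constant on each face of an arrangement of at most $bD$ hyperplanes. By Fact B, there is a set $\Sigma_v$ of at most $K=O(D^m)$ disjoint simplices inside $C_v$ that cover it except for points on finitely many hyperplanes. We fix $\Sigma_v$ once for each $v$.

*Layers of $T$.* Let $U_0$ be the set of leaves. For $1\le j\le L$, let $U_j$ consist of the topmost nodes whose subtrees have fewer than $s_j$ leaves. Then $U_L$ contains only the root. Each root-to-leaf path meets each $U_j$ exactly once, in the order $j=L,\dots,0$. One node may belong to several layers.

The subtree of a node $v\in U_j$, with $j\ge1$, contains at most $2Ds_j/s_{j-1}$ nodes of $U_{j-1}$. For $j=1$ this holds because $s_0=D$. It is also clear if $v\in U_{j-1}$. Otherwise, each of these nodes has a parent in the subtree of $v$ with at least $s_{j-1}$ leaves below it. There are at most $s_j/s_{j-1}$ such parents at each of at most $D$ depths, which proves the bound. The same argument for the whole tree gives
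$$|U_j|\le2DS/s_j\qquad(0\le j<L).\tag{4}$$

*Construction of $H$.* A node of $H$ at level $j$ is a pair $(\sigma,v)$ with $v\in U_j$ and $\sigma\subseteq C_v$. The root pairs $\sigma_0$ with the root of $T$.

To form the children of $(\sigma,v)$, take each $u\in U_{j-1}$ in the subtree of $v$, and each $\pi\in\Sigma_u$ that meets $\sigma$. The polytope $\sigma\cap\pi$ has at most $2m+2$ facets. Triangulate it into at most $c_0=O(1)$ simplices $\sigma'$, and make each $(\sigma',u)$ a child.

There are at most $2c_0KDs_j/s_{j-1}$ children, which is at most $r_j$ for a suitable $c_1$. The sets $C_u$ partition $C_v$, so property 2 holds. A simplex at level 0 lies in the region of a leaf of $T$, so property 1 holds.

*Counting.* Fix $j<L$ and $v\in U_j$. Let $v_{L-1},\dots,v_j=v$ be the nodes of $U_{L-1},\dots,U_j$ on the path to $v$. Each level-$j$ node $(\sigma,v)$ of $H$ arises from a tuple
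$$(\pi_{L-1},\dots,\pi_j)\in\Sigma_{v_{L-1}}\times\dots\times\Sigma_{v_j}$$
whose intersection contains $\sigma$. One tuple gives rise to at most $c_0^L$ nodes.

Few tuples have a nonempty intersection. Consider the arrangement of all facet hyperplanes of all simplices in $\Sigma_{v_{L-1}},\dots,\Sigma_{v_j}$. There are at most $(m+1)KL$ such hyperplanes. Each nonempty intersection contains a full-dimensional cell of this arrangement. Different tuples have disjoint intersections, because the simplices within each $\Sigma_{v_i}$ are disjoint. So only $O((KL)^m)$ tuples have a nonempty intersection.

By (1) and (4),
$$n_j\le|U_j|\cdot c_0^L\cdot O((KL)^m)\le D^{O(1)}S/s_j\qquad(0\le j<L).$$
With (2), this gives $w_jn_j\le SD^{O(1)}$ for all $j<L$. At the root, $w_L\le D^{O(1)}s_{L-1}\le SD^{O(1)}$. Summing over the $L+1\le D^{O(1)}$ levels proves property 3 for a suitable $c_2$. ◀

▶ **Lemma 10.** *With probability 1, a feasible guess is never rejected.*

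**Proof.** Fix $H$ as in Lemma 9. The preimages of its exceptional hyperplanes have volume zero, and all our sampling distributions have densities. With probability 1, no sample ever lies in these preimages.

Let $W$ be a sample that avoids them. We claim that if a level-$j$ node of $H$ has trace $Y$, then $\Phi_j(Y)$ is at most the cost of its subtree. For $j=0$ this follows from validity.

For $j\ge1$, let $x_Z$ be the number of children with trace $Z$. By property 2 and induction, $x$ is feasible for (3), and its value is at most the total cost of the children's subtrees. That total is an integer, so rounding up does no harm. By property 3, the cap $M$ is not exceeded. This proves the claim, and at the root it gives $\Phi_L(W)\le M$. ◀

### 4.2 Proofs of the Main Bounds

**Proof of Theorem 3.** Process the guesses in increasing order of their value $M$, and stop at the first forest. Let $M^*$ be the value at which we stop.

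Take any $b$-tree that solves the problem with at most $S$ leaves and depth at most $D$. Round its actual number of leaves and its actual depth up to powers of two, each at least 2. This gives a feasible guess $(S',D')$ with $S'\le2S$ and $D'\le\min\{2D,S'\}$. By Lemma 10, with probability 1,
$$M^*\le S'D'^{\,c_2}.$$
Hence $M^*\le SD^{O(1)}$ and $M^*\le S^{O(1)}$. Also $\log M^*=O(\log S')$, which is both $O(\log S)$ and $O(D)$. Only $O(\log^2M^*)$ guesses are processed. Lemma 8 now gives all the bounds. ◀

**Proof of Theorem 1.** Let $\zeta=\varepsilon'-\varepsilon$. Scale and translate $P$ so that it has diameter $\zeta/4$ and contains the center of $X$. This maps $b$-trees to $b$-trees. If $q\notin X$, then $\mathsf d_{\rm nn}(q)\ge\frac14$, so every training point is a $\zeta$-ANN of $q$. For such queries we return a fixed class.

Let $A_i$ be the set of queries for which class $i$ is $\varepsilon$-valid. These sets are described by $O(n^2)$ quadratic inequalities of the form $\|q-p\|^2\le(1+\varepsilon)^2\|q-p'\|^2$. Let $\mu=\zeta/(4\Delta)$ be the smallest distance in $P$. Apply Theorem 3 with the least $B$ such that $\delta:=\sqrt d\,2^{-B}\le\zeta\mu/24$.

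For $q\in X$, the returned class contains an $\varepsilon$-ANN $p$ of some point $q'$ with $\|q-q'\|\le\delta$. Let $p^*$ be a nearest neighbor of $q$. There are two cases.

- If $\mathsf d_{\rm nn}(q)\le\mu/8$, then $\|q'-p^*\|\le\mu/6$, and so $\|q'-p\|\le\mu/3$. Thus $\|p-p^*\|<\mu$, which forces $p=p^*$.
- Otherwise $3\delta\le\zeta\,\mathsf d_{\rm nn}(q)$, and
$$\|q-p\|\le\delta+(1+\varepsilon)(\mathsf d_{\rm nn}(q)+\delta)\le(1+\varepsilon')\,\mathsf d_{\rm nn}(q).$$

In both cases the answer is $\varepsilon'$-valid.

For the construction time, consider the tree that tests all bisectors of pairs of training points, with unreachable branches removed. It classifies exactly and has $n^{O(1)}$ leaves. Theorem 3, applied to this tree, bounds the expected time by $(nB)^{O(1)}$. ◀

### 4.3 Boundary-Sensitive Bounds

We use the separation lemma of Arya, Malamatos and Mount [4]. For a finite set $R\subset X$ and $\kappa\ge8$, there is a BBD tree with $O(|R|\log\kappa)$ leaves, of depth logarithmic in its size, with the following property. Let $b_w$ be the ball enclosing the outer box of a leaf cell $w$. Then either $|R\cap8b_w|\le1$, or $R\cap8b_w$ lies in a ball $b'$ such that $\kappa b'$ misses $w$. Balls are scaled about their centers.

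▶ **Lemma 11.** *Let $0<\varepsilon\le\frac12$, and let $P$ have at least two classes. Some $2d$-tree with $O(\tau\varepsilon^{-d}\log\frac1\varepsilon)$ leaves and depth $O(\log\frac\tau\varepsilon)$ $\varepsilon$-classifies $P$.*

**Proof.** Let $R\subseteq P$ attain $\tau$, and put $\eta=\varepsilon/12$. We use two observations.

(i) A connected set without boundary points has a single nearest-neighbor class. Indeed, the regions of the classes are finitely many closed sets that overlap only at boundary points.

(ii) If $p$ is a nearest neighbor of $y$ and $\|q-y\|\le3\eta\|q-p\|$, then $p$ is an $\varepsilon$-ANN of $q$. Indeed,
$$\mathsf d_{\rm nn}(q)\ge\|q-p\|-2\|q-y\|\ge(1-\varepsilon/2)\|q-p\|\ge\|q-p\|/(1+\varepsilon).$$

Scale $P$ as above so that every class is $\varepsilon$-valid outside $X$. Apply the separation lemma to $R$ with $\kappa=1+2/\eta$. Consider a leaf $w$, and let $\rho$ be the radius of $b_w$.

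*Case 1: $R\cap2b_w=\varnothing$.* Cut the outer box of $w$ into $O(\eta^{-d})$ grid boxes of diameter at most $\eta\rho$. A grid box without boundary points is labeled by (i). Otherwise it contains a boundary point $y$, which has a nearest neighbor $p\in R$. Every $q$ in the box has $\|q-p\|\ge\rho$, so by (ii) the class of $p$ is valid throughout the box.

*Case 2: there is a point $o\in R\cap2b_w$.* Then $w$ lies in the closed ball $Q$ of radius $3\rho$ about $o$. Every nearest neighbor of a point of $Q$ lies in $8b_w$. By the choice of $\kappa$,
$$\|p-o\|\le\eta\|q-o\|\qquad\text{for all }p\in R\cap8b_w\text{ and }q\in w.\tag{5}$$
Using a grid on the faces of a cube centered at $o$, cut $Q$ into $O(\eta^{1-d})$ closed convex sectors with apex $o$. Choose them so that unit directions within a sector differ by at most $\eta$. A sector without boundary points is labeled by (i).

In any other sector, let $y$ be a boundary point farthest from $o$, and let $p\in R$ be a nearest neighbor of $y$. Note that $y\ne o$. The part of the sector farther from $o$ than $y$ is connected or empty, and is labeled by (i). For a point $q\in w$ in the remaining part, set
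$$\lambda=\|q-o\|/\|y-o\|\le1,\qquad y'=p+\lambda(y-p).$$
Voronoi cells are convex, so $p$ is a nearest neighbor of $y'$. By (5),
$$\|q-y'\|\le\|(q-o)-\lambda(y-o)\|+\|o-p\|\le2\eta\|q-o\|\le3\eta\|q-p\|.$$
By (ii), the class of $p$ is valid for $q$.

In both cases, $w$ is refined into $O(\varepsilon^{-d})$ pieces by linear and quadratic tests of depth $O(\log\frac1\varepsilon)$. ◀

**Proof of Corollary 2.** Apply Theorem 1 to three trees. For part 1, use Lemma 11. For part 2, use an AVD of $R$ with one representative per leaf, which has $O(|R|\eta^{-d}\log\frac1\eta)$ leaves and depth $O(\log(|R|/\eta))$ [4]. For part 3, use Preparata's trapezoid tree for the Voronoi diagram of $R$, which has $O(|R|\log|R|)$ nodes and depth $O(\log|R|)$ [26]. ◀

## 5 Limits Beyond a Single Tree

We use the following assumption, as stated by Daniely and Vardi [9]. Our reduction follows their method for deriving hardness of learning from it.

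**Assumption.** For every constant $s>1$, there are a constant $d$ and a predicate $\psi:\{0,1\}^d\to\{0,1\}$ with the following property. Choose $x\in\{0,1\}^N$ uniformly. Independently, choose $N^s$ uniform ordered $d$-tuples $v$, each consisting of distinct elements of $\{1,\dots,N\}$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\psi(x_{v_1},\dots,x_{v_d})$ from independent uniform bits with advantage greater than $\frac13$.

**Proof of Theorem 4.** Take $s=c+1$, with the corresponding $d$ and $\psi$. Suppose that a machine solves the task. We build a distinguisher, which receives tuples $v$ with bits $y_v$.

If a repeated tuple has conflicting bits, it answers "random". Otherwise, it regards each tuple as a point of $\mathbb Z^d$. With $\delta=\varepsilon/20$, it forms a training set containing $v-\delta e_1$ with label $y_v$ and $v+\delta e_1$ with label $1-y_v$, for every $v$.

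Suppose that the bits come from a seed $x$. For a query $q$, let $i_j$ be the element of $\{1,\dots,N\}$ nearest to $q_j$. Consider the classifier
$$q\mapsto\psi(x_{i_1},\dots,x_{i_d})\oplus\mathbf 1[q_1>i_1].$$
It combines $d+1$ binary search trees with $S=(d+2)N$ leaves in total. To see that it $\varepsilon$-classifies the training set, let $v$ be the tuple nearest to $q$, and let $r=\|q-v\|$.

- If $r<\frac14$, then $(i_1,\dots,i_d)=v$, and the classifier returns the class of a nearest training point.
- If $r\ge\frac14$, then $(r+\delta)/(r-\delta)\le1+\varepsilon$. Both points $v\pm\delta e_1$ are $\varepsilon$-ANNs of $q$, so both classes are valid.

The distinguisher runs the machine within its time bound. It answers "pseudorandom" exactly when the output has at most $S^c$ bits and labels the training set correctly. For pseudorandom bits, this happens with probability at least $\frac12$.

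For fixed tuples, each possible output is consistent with at most one vector of bits. For uniform bits, the distinguisher therefore answers "pseudorandom" with probability at most $2^{S^c+1-N^{c+1}}=o(1)$. Its advantage exceeds $\frac13$ for large $N$, which contradicts the assumption. ◀

## A Proof Details

Volumes of semialgebraic sets need not be algebraic numbers. We therefore prove Lemma 6 by rejection sampling, without computing any volume.

▶ **Lemma 12.** *Let $Y\subseteq[0,1]^e$ have bounded description complexity, where $e\le d$, and let $p\ge1$ be an integer. In time $p^{O(1)}$ we can find at most $p^e$ disjoint pieces of $Y$ that omit volume at most $(2^e-1)2^{-p}$. Each piece $Z$ comes with a number $v(Z)>0$ and a constant-time random trial. The trial returns a point with probability at least $2^{-e}$, and its output has unconditional density $1/v(Z)$ on $Z$ and zero elsewhere.*

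**Proof.** We use induction on $e$. For $e=0$, the set is empty or a single point. In the latter case it is one piece, with $v=1$.

For $e\ge1$ and $y\in[0,1]^{e-1}$, the fiber of $Y$ above $y$ is a union of $O(1)$ intervals. Let $\lambda(y)$ be their total length. For $1\le i\le p$, the set
$$Y_i=\{y:2^{-i}<\lambda(y)\le2^{1-i}\}$$
has bounded description complexity and is computable by Fact A. Apply the induction hypothesis to each $Y_i$.

For each resulting piece $Z'$ of $Y_i$, let $Z$ be the part of $Y$ above $Z'$, and set $v(Z)=2^{1-i}v(Z')$. The trial for $Z$ first runs the trial for $Z'$. If that returns $y$, it accepts with probability $\lambda(y)/2^{1-i}\ge\frac12$, and then picks the last coordinate uniformly in the fiber. The resulting density is
$$\frac1{v(Z')}\cdot\frac{\lambda(y)}{2^{1-i}}\cdot\frac1{\lambda(y)}=\frac1{v(Z)}.$$

Fibers of length at most $2^{-p}$ account for volume at most $2^{-p}$. So the total omitted volume is at most
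$$2^{-p}+\sum_{i\ge1}2^{1-i}(2^{e-1}-1)2^{-p}=(2^e-1)2^{-p}.\qquad◀$$

**Proof of Lemma 6.** The weight $\omega_i$ is determined by the signs of $O(JM')$ polynomials of degree at most $b$. By Fact A, we can partition $X$ into $G=(JM')^{O(1)}$ cells of bounded description complexity on which $\omega_i$ is constant. We evaluate it at the sample point of each cell.

Apply Lemma 12 to every cell, with $p=J+d+\lceil\log(G/\beta)\rceil$, and let $X'$ be the union of the pieces. Then $\operatorname{vol}(X\setminus X')\le\beta2^{-J}$. Since $1\le\omega_i\le2^J$,
$$\int_{X\setminus X'}\omega_i\le\beta\le\beta\int_X\omega_i.$$

Choose a piece $Z$ with probability proportional to $v(Z)$ times the value of $\omega_i$ on $Z$, and run its trial. Repeat both steps until a point is returned, which takes at most $2^d$ repetitions in expectation. The output has density proportional to $\omega_i$ on $X'$. ◀
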